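# Hard-Core Sets, One Input at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the hard-core set theorem of Klivans and Servedio, with the same set size and circuit size parameters. Earlier proofs obtain a hard-core measure, typically by boosting or by the minimax theorem, and then round it to a set. We build the set directly. We give each small circuit a weight that records its success on the inputs chosen so far, and repeatedly add the unused input that minimizes the total weight. The analysis consists of one sampling argument and one chain of inequalities. A variant gives the optimal set size of Holenstein.

**Keywords:** hard-core sets, greedy algorithms, multiplicative weights, circuit complexity

## 1. Introduction

### 1.1. Hard-Core Sets and Hard-Core Measures

This paper concerns a basic fact of average-case complexity, discovered by Impagliazzo (1995). If every small circuit errs on a noticeable fraction of the inputs of a function $f$, then there is one large set of inputs, a *hard-core set*, on which no somewhat smaller circuit predicts $f$ much better than a coin toss.

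The main theorem of Klivans and Servedio (2003, Theorem 28) is a quantitative form of this fact. Suppose that every circuit of size $g$ errs on at least an $\epsilon$ fraction of $\{0,1\}^n$, where $g=O\big(\frac{2^n}{n}\cdot\frac{\epsilon^2}{\log(1/\epsilon)}\big)$. Then there is a set of at least $\frac{\epsilon}{2}2^n$ inputs on which circuits of size $g'=\Omega(\gamma^2g/\log(1/\epsilon))$ agree with $f$ with probability at most $1/2+\gamma$. (Their paper also contains an application of boosting to learning DNF, which we do not treat.)

All the earlier proofs that we know pass through a *hard-core measure*, which is a fractional set $M:\{0,1\}^n\to[0,1]$. One argument produces a large measure, and a second rounds it to a set.

### 1.2. Our Results

We prove the theorem by a greedy construction of the set itself. The proof, in Section 3, uses only two elementary facts, both proved in Section 2.

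*Table I. Routes to the hard-core set theorem.*

| Reference | Main argument | Passage to a large set |
|---|---|---|
| Klivans and Servedio (2003) | Freund's boosting algorithms and their smoothness bounds | Random rounding, then repeated extraction |
| Kale (2007); Barak et al. (2009) | Weights on inputs, with Bregman projections | Random rounding |
| Nisan, in (Impagliazzo, 1995) | Minimax theorem and a sampled majority | Random rounding |
| This paper | Weights on circuits and a sampled majority | None needed |

The simplest earlier proof that we know is Nisan's, which gives the circuit size above when it is run at density $\Omega(\epsilon)$ instead of $\epsilon$. It has three parts:

1. The minimax theorem gives either a hard-core measure or a distribution on circuits that does well against every large measure.
2. A majority of circuits sampled from that distribution rules out the second case.
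3. The measure is rounded to a random set. This needs another concentration bound, a union bound over circuits, and control of the size of the set.

We keep the second part and replace both of the others by the computation in (4) and (5) below. We use no duality theorem, projection or rounding. The constraint $M(x)\le1$, which smooth boosting algorithms must work to maintain, becomes the rule that no input is chosen twice.

### 1.3. Related Work

The closest work in technique is that of Lipton and Young (1994) and Young (1995). Lipton and Young use the minimax theorem to show that a function that is hard in the worst case has an *anti-checker*, a small multiset of inputs on which every small circuit errs often. Young finds such sparse strategies for general games by greedily minimizing a sum of products, without first solving the linear program. Our potential function is his.

The analysis of this potential is the usual one for multiplicative weights (Littlestone and Warmuth, 1994; Arora et al., 2012), a method that can also prove the minimax theorem (Freund and Schapire, 1999). Our sampling step is Nisan's. Bshouty et al. (1996) similarly collect counterexamples to majorities of sampled circuits, for the purpose of exact learning.

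Our contribution is the observation that average-case hardness lets the greedy algorithm run *without repetition* for $\frac{\epsilon}{2}2^n$ steps, so that its output is already a hard-core set. We have not seen this proof in the literature.

Holenstein (2005) obtained the optimal density $2\epsilon$. Barak et al. (2009) and Skórski (2015) reach that density with the circuit size above. More recent proofs obtain hard-core measures from multicalibration (Casacuberta et al., 2024) and from convex duality for the hinge loss (Gopalan et al., 2026). Blanc et al. (2024) show that the factor $\gamma^2$ in the circuit size is necessary.

### 1.4. Organization

Section 2 contains the definitions and the two facts. Section 3 proves the theorem. Section 4, which is not needed for that proof, improves the density to $2\epsilon$.

## 2. Hard-Core Set Overview

### 2.1. Definitions

Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$. Thus $f(x)C(x)$ is $1$ if $C$ agrees with $f$ at $x$, and $-1$ otherwise. Circuits use AND, OR and NOT gates of fan-in at most two. As in the circuit count of Klivans and Servedio, variables and constants count as gates, so every circuit has size at least $1$. Throughout, $0<\epsilon,\gamma<1/2$.

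**Definition 1.** A function $f$ is *$\epsilon$-hard for size $g$* if every circuit of size at most $g$ disagrees with $f$ on at least $\epsilon2^n$ inputs.

**Definition 2.** A function $f$ is *$\gamma$-hard-core on $S$ for size $g'$* if every circuit $C$ of size at most $g'$ agrees with $f$ on at most $(1/2+\gamma)|S|$ points of $S$. Equivalently, every such $C$ satisfies
$$A_S(C):=\sum_{x\in S}f(x)C(x)\le 2\gamma|S|.$$

### 2.2. Two Standard Facts

**Fact 3.** There is an absolute constant $B\ge1$ such that the following hold whenever $1\le s\le2^n$.

(a) At most $e^{Bns}$ functions have circuits of size at most $s$.

(b) The majority of $k$ circuits of size at most $s$, or any other threshold of their sum, has a circuit of size at most $Bks$.

*Proof:* For (a), each gate is described by $O(\log(n+s))=O(n)$ bits. For (b), add the $k$ output bits in a balanced tree of binary adders and compare the result with a constant. This takes $O(\sum_{j\ge1} jk/2^j)=O(k)$ additional gates. □

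**Fact 4.** Let $Z_1,\dots,Z_k\in\{-1,1\}$ be independent, each with mean at least $\theta\in(0,1)$. Then $\Pr[\sum_iZ_i\le0]\le e^{-k\theta^2/2}$.

*Proof:* The positive random variable $\prod_i(1-\theta Z_i)$ has mean at most $(1-\theta^2)^k$. It is at least $(1-\theta^2)^{k/2}$ whenever $\sum_iZ_i\le0$. By Markov's inequality, this event has probability at most $(1-\theta^2)^{k/2}\le e^{-k\theta^2/2}$. □

## 3. Hard-Core Set Construction from a Greedy Algorithm

### 3.1. The Construction

Let $f$ be $\epsilon$-hard for size $g$, and put
$$g'=\frac{\gamma^2}{17B}\min\left\{\frac{g}{\ln(1/\epsilon)},\ \frac{\epsilon2^n}{n}\right\},\qquad m=\left\lceil\frac{\epsilon}{2}2^n\right\rceil,\qquad k=\left\lceil\frac{8\ln(2/\epsilon)}{\gamma^2}\right\rceil. \tag{1}$$
If $g'<1$, there are no circuits of size at most $g'$ and every set is hard-core. So assume $g'\ge1$, and let $\mathcal H$ be the set of functions computed by circuits of size at most $g'$.

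The choice of $g'$ ensures two properties. Since $k\le17\ln(1/\epsilon)/\gamma^2$, we have $Bkg'\le g$. By Fact 3(b),
$$\text{every threshold of a sum of $k$ members of $\mathcal H$ errs on at least $\epsilon2^n$ inputs.} \tag{2}$$
By Fact 3(a),
$$\ln|\mathcal H|\le Bng'\le\gamma^2\epsilon2^n/17\le\gamma^2m/8. \tag{3}$$

For $S\subseteq\{0,1\}^n$, define the weight of $C\in\mathcal H$ and the total weight by
$$w_S(C)=\prod_{x\in S}\big(1+\gamma f(x)C(x)\big),\qquad W(S)=\sum_{C\in\mathcal H}w_S(C).$$
All weights are positive. A circuit that predicts $f$ well on $S$ has large weight, so we choose $S$ to keep the total weight small.

> 1. **set** $S\leftarrow\emptyset$
> 2. **repeat** $m$ times: add to $S$ an input $x\notin S$ that minimizes $W(S\cup\{x\})$
> 3. **return** $S$

*Figure 1. The `Greedy` algorithm.*

### 3.2. Analysis

**Lemma 5.** If $|S|<\frac{\epsilon}{2}2^n$, then some $x\notin S$ satisfies $W(S\cup\{x\})\le(1+\gamma^2/2)\,W(S)$.

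*Proof:* Draw $C\in\mathcal H$ with probability $w_S(C)/W(S)$. For $x\notin S$,
$$W(S\cup\{x\})=\big(1+\gamma\,\mathbb E[f(x)C(x)]\big)\,W(S).$$
So if the lemma fails, then $\mathbb E[f(x)C(x)]>\gamma/2$ for every $x\notin S$.

Take the majority of $k$ independent copies of $C$. By Fact 4, it errs at each $x\notin S$ with probability at most $e^{-k\gamma^2/8}\le\epsilon/2$. Its expected number of errors is therefore at most $|S|+\frac{\epsilon}{2}2^n<\epsilon2^n$, which contradicts (2). □

**Theorem 6.** Let $f$ be $\epsilon$-hard for size $g$. Then there is a set $S$ of exactly $\lceil\frac{\epsilon}{2}2^n\rceil$ inputs on which $f$ is $\gamma$-hard-core for the size $g'$ in (1).

*Proof:* Let $S$ be the output of `Greedy`. The total weight starts at $|\mathcal H|$, and Lemma 5 applies at each of the $m$ steps because $m-1<\frac{\epsilon}{2}2^n$. Hence, by (3),
$$\ln W(S)\le\ln|\mathcal H|+\gamma^2m/2\le\gamma^2m. \tag{4}$$
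Since $u-u^2\le\ln(1+u)$ for $|u|\le1/2$, every $C\in\mathcal H$ satisfies
$$\gamma A_S(C)-\gamma^2m\le\ln w_S(C)\le\ln W(S)\le\gamma^2m. \tag{5}$$
Thus $A_S(C)\le2\gamma m$. □

Theorem 6 contains the theorem of Klivans and Servedio, for any value of the constant in their bound on $g$.

**Corollary 7.** (Klivans and Servedio, 2003, Theorem 28) Fix $K\ge1$. Let $f$ be $\epsilon$-hard for size $g$, where $g\le K\frac{2^n}{n}\cdot\frac{\epsilon^2}{\ln(1/\epsilon)}$. Then there is a set $S$ with $|S|\ge\frac{\epsilon}{2}2^n$ on which $f$ is $\gamma$-hard-core for size
$$\frac{1}{34BK}\cdot\frac{\gamma^2g}{\ln(1/\epsilon)}.$$

*Proof:* Since $\epsilon/\ln^2(1/\epsilon)<2$, we have $g/\ln(1/\epsilon)\le2K\epsilon2^n/n$. So the minimum in (1) is at least $g/(2K\ln(1/\epsilon))$. □

*Remark 1.* By (1), the same circuit size is obtained in the larger range $g=O(\epsilon\log(1/\epsilon)2^n/n)$. For a hard-core measure no bound on $g$ is needed. Drop the second term of the minimum in (1), and run `Greedy` on $L$ copies of each input, with $m=\lceil\frac{\epsilon}{2}L2^n\rceil$. The family $\mathcal H$ does not depend on $L$, so $\ln|\mathcal H|\le\gamma^2m/8$ for large $L$. The fraction $M(x)$ of copies of $x$ that are chosen is then a $\gamma$-hard-core measure of density at least $\epsilon/2$.

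*Remark 2.* The construction sums over all small circuits. It proves the existence statement, but it does not supply the efficient boosting algorithm that applications to learning and to uniform hardness require.

## 4. Extension to Optimal Set Size

Weights on circuits also give density $2\epsilon$, if we minimize over all sets of the required size instead of greedily. Keep $g'$, $k$ and $\mathcal H$ from Section 3.1, but now let $m=2\lceil\epsilon2^n\rceil\le2^n$. Then (3) still holds, and each threshold in (2) errs on at least $m/2$ inputs.

We use Hoeffding's lemma (Hoeffding, 1963): if $Y$ takes values in an interval of length $\ell$, then $\mathbb E e^{\lambda Y}\le\exp(\lambda\mathbb EY+\lambda^2\ell^2/8)$ for every real $\lambda$.

The next lemma replaces the sampling step. Its random threshold is due to Holenstein (2005). The idea of bounding the sampling error on average, instead of pointwise, follows Skórski (2015).

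**Lemma 8.** Let $\mu$ be a distribution on $\mathcal H$, and let $a(x)=\mathbb E_{C\sim\mu}[f(x)C(x)]$. Then some set $T$ of $m$ inputs satisfies $\sum_{x\in T}a(x)\le\gamma m$.

*Proof:* Let $h$ be the average of $k$ independent draws from $\mu$, and put $b(x)=f(x)h(x)$. Let $T$ consist of $m$ inputs with the smallest values of $b$.

We claim that $\sum_{x\in T}b(x)\le0$ for every outcome of the draws. Suppose not, so that $\tau=\max_{x\in T}b(x)>0$. Choose $t$ uniformly from $[-\tau,\tau]$ and let $D(x)=\operatorname{sign}(h(x)-t)$. Then $\mathbb E_t[f(x)D(x)]$ is $b(x)/\tau$ truncated to $[-1,1]$. This equals $1$ outside $T$ and is at least $b(x)/\tau$ on $T$. Hence some $t$ gives $\sum_xf(x)D(x)>2^n-m$. For this $t$, the function $D$ errs on fewer than $m/2$ inputs, a contradiction.

For each fixed $x$, Hoeffding's lemma gives $\mathbb E\,e^{k\gamma(a(x)-b(x))}\le e^{k\gamma^2/2}$. By Jensen's inequality,
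$$\exp\left(\frac{k\gamma}{m}\,\mathbb E\sum_{x\in T}\big(a(x)-b(x)\big)\right)\le\frac1m\sum_{x\in\{0,1\}^n}\mathbb E\,e^{k\gamma(a(x)-b(x))}\le\frac{2^n}{m}e^{k\gamma^2/2}\le e^{k\gamma^2}.$$
So some outcome has $\sum_{x\in T}(a(x)-b(x))\le\gamma m$. Together with the claim, this proves the lemma. □

**Theorem 9.** Let $f$ be $\epsilon$-hard for size $g$. Then there is a set $S$ of exactly $2\lceil\epsilon2^n\rceil$ inputs on which $f$ is $\gamma$-hard-core for the size $g'$ in (1).

*Proof:* Put $\eta=\gamma/4$. Among all sets of $m$ inputs, let $S$ minimize $\Phi(S)=\sum_{C\in\mathcal H}e^{\eta A_S(C)}$. Let $\mu(C)=e^{\eta A_S(C)}/\Phi(S)$, and take $a$ and $T$ from Lemma 8.

Exchanging $x\in S$ for $y\notin S$ cannot decrease $\Phi$. By Hoeffding's lemma,
$$1\le\mathbb E_{C\sim\mu}\,e^{\eta(f(y)C(y)-f(x)C(x))}\le e^{\eta(a(y)-a(x))+2\eta^2},$$
so $a(x)\le a(y)+2\eta$. Pairing the points of $S\setminus T$ with those of $T\setminus S$ gives
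$$\sum_{x\in S}a(x)\le\gamma m+2\eta m=\tfrac32\gamma m.$$

Now average the identity $\ln\Phi(S)=\eta A_S(C)+\ln(1/\mu(C))$ over $C\sim\mu$. The entropy of $\mu$ is at most $\ln|\mathcal H|$, so (3) yields
$$\ln\Phi(S)\le\tfrac32\eta\gamma m+\gamma^2m/8=2\eta\gamma m.$$
Every $C\in\mathcal H$ has $\eta A_S(C)\le\ln\Phi(S)$, and therefore $A_S(C)\le2\gamma m$. □
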